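\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On-demand servers with general service times:\\ global stability of fluid limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen and Stolyar found sufficient conditions for the local stability of fluid limits in a queueing system whose servers (agents) are invited by queue-length feedback. Their service times are exponential. We allow any service time distribution with finite mean, keep patience and response times exponential, and prove a criterion for global stability, with the reflecting boundary included. Initial states are required to have a square-integrable service completion rate. For exponential service, the criterion holds under each of the conditions of Nguyen and Stolyar.

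The criterion yields one explicit inequality that gives global stability for all these service distributions at once. Without abandonment it is $\beta\gamma^2>2\epsilon(1-\sqrt{1-\alpha^2})$, where $\gamma,\epsilon$ are the feedback gains, $\beta$ is the response rate and $\alpha$ is the probability that an agent returns. If agents are at least as impatient as customers, the inequality cannot be weakened once arbitrarily slow growth of demand is allowed. At constant demand, with equal abandonment rates, it is necessary after $\alpha$ is replaced by $\alpha/\pi$.
\end{abstract}

\section{Introduction}

In a service system with on-demand agents, the operator controls capacity by issuing invitations. An invited agent shows up after a random delay, serves a customer, and then stays for more work with probability $\alpha$. Waiting customers abandon at rate $\delta$ and waiting agents at rate $\theta$. The operator wants both queues to be short. The feedback scheme of \cite{patent} adjusts the number of pending invitations in response to changes of the queue, with gain $\gamma$, and to its length, with gain $\epsilon$.

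Pang and Stolyar \cite{PS} analyzed a stylized form of this scheme for $\alpha=\delta=\theta=0$, where service times play no role. They proved global stability of the fluid limits when $\epsilon<\beta\gamma^2/4$, with $\beta$ the response rate. Nguyen and Stolyar added returning agents \cite{NS1} and then abandonment \cite{NS2}, with exponential service times. The main theorem of \cite{NS2} gives two conditions, (\ref{ns1}) and (\ref{ns2}) below, for exponential stability of the three-dimensional ODE that the fluid limits follow away from their reflecting boundary. Conjecture~2 of \cite{NS2} asserts global stability for all large $\gamma$.

When $\alpha>0$, each fluctuation in the rate of service starts comes back, one service time later, in the supply of agents. The shape of the service distribution therefore matters: Example~\ref{ex2} has parameters that satisfy (\ref{ns2}), yet sustain oscillations under another distribution with the same mean.

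Our \textbf{main result} (Theorem~\ref{main}) is a criterion for global stability under an arbitrary service distribution with finite mean. It applies to initial states with a square-integrable completion rate. It contains the stability assertion of the main theorem of \cite{NS2} (Corollary~\ref{corexp}). It also shows (Corollary~\ref{corfree}) that
\begin{equation}\label{free}
(\beta\gamma+\delta)^2-\big((\delta-\theta)^+\big)^2>\alpha^2\delta^2+2\beta\epsilon\big(1-\sqrt{1-\alpha^2}\big)
\end{equation}
implies global stability for all such distributions. Conjecture~2 of \cite{NS2} thus holds for general service times, with a bound on $\gamma$ that does not even involve their mean. Theorem~\ref{sharp} gives two converses. For $\theta\ge\delta$, condition (\ref{free}) is exact if the scheme must also cope with slowly growing demand. For $\theta=\delta$ and constant demand, it is necessary with $\alpha/\pi$ in place of $\alpha$.

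With general service times the dynamics are infinite-dimensional; deterministic service gives a neutral delay equation. The matrix test used in \cite{NS2} is then unavailable. So are the tools special to dimension three, such as Barabanov's theorem \cite{Bar} and invariant cones \cite{CFPT}. We combine a storage function \cite{Wil} with a frequency inequality, following the classical pattern of Popov \cite{Pop}, Zames \cite{Zam}, and Megretski and Rantzer \cite{MR}. The ingredient specific to this paper is a non-quadratic storage function that is compatible with the reflection (Lemmas~\ref{pos} and~\ref{diss}). The convolution description of departures is standard for many-server queues \cite{KP,Reed,KR}; see \cite{LZ} for convergence to equilibrium in such models when the number of servers is fixed.

\medskip\noindent\textbf{Paper organization.} Section~\ref{back} collects standard facts, and Section~\ref{model} specifies the system. The results are stated in Section~\ref{results} and proved in Sections~\ref{pf1}--\ref{pf3}. Section~\ref{examples} has two numerical examples, and Section~\ref{disc} lists what remains open.

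\medskip\noindent\textbf{Basic notation.} We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The norm of $L^2=L^2[0,\infty)$ is $\|\cdot\|$, and $\|u\|_{H^1}^2=\int(u^2+u'^2)$. For a distribution function $G$ we put $\bar G=1-G$, $\hat G(\omega)=\int e^{-i\omega t}dG(t)$ and $(G*\varphi)(t)=\int\varphi(t-s)\,dG(s)$. In convolutions, functions given on $[0,\infty)$ are extended by zero. The constant $C$ may change from line to line.

\medskip\noindent\textbf{Abbreviations.} \emph{AC} stands for locally absolutely continuous, \emph{a.e.} for almost everywhere, and \emph{u.o.c.} for uniformly on compact time intervals.

\section{Reflection and linear filters}\label{back}

We use the following standard facts. We also use repeatedly that the derivative of an AC function vanishes a.e.\ on each of its level sets.

\begin{prop}[one-dimensional reflection; see \cite{Whitt}]\label{refl}
Let $\xi$ be right-continuous with left limits and $\xi(0)\ge0$. There is a unique nondecreasing right-continuous $L$ with $L(0)=0$ such that $x=\xi+L\ge0$ and $\int x\,dL=0$, namely $L(t)=\sup_{s\le t}\xi^-(s)$. The map $\xi\mapsto x$ is $2$-Lipschitz in the supremum norm on each $[0,T]$. If $\xi$ is AC, so is $L$, and $L'=-\xi'\one\{x=0\}$ a.e.
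\end{prop}

\begin{prop}\label{lin}
\emph{(a)} Convolution with a finite signed measure on $[0,\infty)$ has norm on $L^2[0,T]$, $T\le\infty$, at most the supremum of the modulus of its Fourier transform.

\emph{(b)} Let $a,k>0$ and $q''+aq'+kq=\varphi\in L^2$. Then $q,q'\to0$, and the supremum and $L^2$ norms of $q$ and $q'$ are at most $C(|q(0)|+|q'(0)|+\|\varphi\|)$.
\end{prop}

\section{Model and algorithm}\label{model}

\subsection{Model}

Apart from the service times, the model is that of \cite{NS2}. Customer arrivals are Poisson. Each pending invitation is accepted at rate $\beta>0$, and the accepting agent joins the agent queue. Whenever a customer and an agent are both available, they start service together. Service times are independent, with distribution $G$ on $(0,\infty)$ and mean $1/\mu<\infty$. Atoms are allowed. After a service the agent rejoins the agent queue with probability $\alpha\in[0,1)$, and otherwise leaves. Each waiting customer abandons at rate $\delta\ge0$, and each waiting agent at rate $\theta\ge0$.

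Let $X$ be the number of pending invitations, $Y$ the agent queue length minus the customer queue length, and $Z$ the number of services in progress.

\subsection{Algorithm}

We use the stylized scheme of \cite{PS,NS1,NS2}, in which invitations can be issued and withdrawn instantly. Its parameters are $\gamma,\epsilon>0$. A jump $\Delta Y=\pm1$ changes $X$ by $-\gamma\Delta Y$, rounded at random to an integer with that mean. In addition, $X$ changes by $-\operatorname{sgn}Y$ at rate $\epsilon|Y|$. A change that would make $X$ negative sets it to zero.

\section{Main results}\label{results}

In the $r$-th system the arrival rate is $r\lambda(t)$, with $\lambda(\cdot)\ge0$ measurable and locally bounded. \emph{Initial data} consist of $x(0)\ge0$, $y(0)\in\R$ and a function $d\ge0$ in $L^1\cap L^2$. Here $d(t)$ is the rate at which the services in progress at time $0$ end at time $t$, so that $z(0)=\int_0^\infty d$. The fluid equations, which we do not center, are
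\begin{align}
K(t)&=\int_0^t(\lambda-\delta y^-)\,ds-y^-(t)+y^-(0),\qquad D(t)=\int_0^t d(s)\,ds+(G*K)(t),\label{KD}\\
y(t)&=y(0)+\int_0^t(\beta x-\lambda+\delta y^--\theta y^+)\,ds+\alpha D(t),\label{yeq}\\
x(t)&=x(0)-\gamma\big(y(t)-y(0)\big)-\epsilon\int_0^ty\,ds+L(t),\label{xeq}
\end{align}
where $L$ keeps $x\ge0$ as in Proposition~\ref{refl}. The functions $K$ and $D$ count service starts and completions, and $z=z(0)+K-D$.

\begin{thm}\label{fluid}
Equations \emph{(\ref{KD})--(\ref{xeq})} have a unique continuous solution. It is AC, with locally square-integrable derivative. Suppose that the $r$-th system starts from a deterministic state with $r^{-1}(X^r,Y^r,Z^r)(0)\to(x,y,z)(0)$, and that the number of initial services completed by time $t$, divided by $r$, tends to $\int_0^td$ u.o.c. Then $r^{-1}(X^r,Y^r,Z^r)\to(x,y,z)$ u.o.c.\ in probability.
\end{thm}

We call this solution a \emph{fluid limit}. The \emph{boundary-free system} is (\ref{KD})--(\ref{xeq}) with $L\equiv0$ and no sign restriction on $x$ or $d$. Except in Theorem~\ref{sharp}(a), the rate $\lambda>0$ is constant from now on. The operating point is then
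\[
(x,y,z)=\big((1-\alpha)\lambda/\beta,\;0,\;\lambda/\mu\big).
\]
As in \cite{NS2}, \emph{global stability} means that all fluid limits converge to this point, and \emph{local stability} means that all solutions of the boundary-free system do.

Put
\[
b=\beta\gamma,\qquad k=\beta\epsilon,\qquad M(\omega)=(i\omega+\delta)\hat G(\omega).
\]
For real numbers $h,\eta,c_0,c_1$ define
\begin{equation}\label{Pi}
\Pi(\omega)=2\re\Big[(h-i\eta\omega)\big(i\omega+b+\delta-\alpha M(\omega)\big)\Big]-2k\eta-\big|c_0+ic_1\omega-\alpha M(\omega)\big|^2 .
\end{equation}

\begin{thm}[Global stability criterion]\label{main}
Suppose that there are $h\in(0,b+\theta]$, $\eta>0$, $c_0\in\R$ and $c_1\le1$ such that
\begin{gather}
\inf_{\omega\in\R}\frac{\Pi(\omega)}{1+\omega^2}>0,\label{F}\\
\eta-\frac{hb}{k}\le\frac{2(1-c_1)}{b}\,R^+,\qquad\text{where } R=\frac{(1-c_1)k}{b}+c_0-\delta.\label{B}
\end{gather}
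Then the system is globally stable and locally stable. The convergence is exponentially fast if $\int e^{\sigma t}dG(t)<\infty$ and $e^{\sigma t}d(t)\in L^2$ for some $\sigma>0$.
\end{thm}

Condition (\ref{B}) holds automatically when $k\eta\le hb$. The corollaries below come from explicit choices of the four numbers.

\begin{cor}\label{corfree}
Under \emph{(\ref{free})}, the system is globally and locally stable for every $G$ with finite mean.
\end{cor}

\begin{cor}\label{cornoab}
If $\delta=0$, the same conclusion holds when $\beta\gamma^2>2\epsilon(1-\sqrt{1-\alpha^2})$. In particular, $\beta\gamma^2\ge2\epsilon$ then suffices for all $\alpha$, $\theta$ and $G$.
\end{cor}

For a smooth enough distribution there is also a condition that does not involve $\epsilon$.

\begin{cor}\label{corbv}
Suppose that $G$ has a density whose extension by zero to $\R$ has total variation $J<\infty$. If $(\beta\gamma+\delta)^2-((\delta-\theta)^+)^2>\alpha^2(\delta^2+J^2)$, then the system is globally and locally stable for every $\epsilon>0$.
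\end{cor}

The two conditions of \cite[Theorem 2]{NS2} are, in our notation,
\begin{gather}
b>\alpha\mu-\delta\quad\text{and}\quad b^2>k(2-\alpha+\alpha\delta/\mu),\label{ns1}\\
b^2-b(\alpha\mu-\delta)>\alpha\mu^2\quad\text{and}\quad b^2\mu>k\alpha(\delta-\mu).\label{ns2}
\end{gather}

\begin{cor}\label{corexp}
Let $G$ be exponential. Each of \emph{(\ref{ns1})} and \emph{(\ref{ns2})} implies the hypothesis of Theorem~\ref{main}. Under that hypothesis the boundary-free ODE of \cite{NS2} is exponentially stable, and every fluid limit converges to the operating point.
\end{cor}

The converse statements concern the inequality
\begin{equation}\label{lincond}
(b+\delta)^2>\alpha^2\delta^2+2k\big(1-\sqrt{1-\alpha^2}\big),
\end{equation}
which coincides with (\ref{free}) when $\theta\ge\delta$. Call a fluid limit \emph{backlogged} if $\sup_t y(t)<0$ and $\inf_t x(t)>0$. Such trajectories arise when demand grows steadily. Call it \emph{attracting} if its difference in $(x,y)$ from any other fluid limit tends to zero, provided the two have the same $\lambda(\cdot)$ and initial data close enough in $\R^2\times L^2$.

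\begin{thm}[Necessary conditions]\label{sharp}
\emph{(a)} Every backlogged fluid limit is attracting, for every $G$ and every $\lambda(\cdot)$, if and only if \emph{(\ref{lincond})} holds. If \emph{(\ref{lincond})} fails, there is a deterministic service time with the following property. For $\lambda(t)=\lambda_0+\lambda_1t$, with any $\lambda_0>0$ and any sufficiently small $\lambda_1>0$, there are fluid limits whose customer queue oscillates forever.

\emph{(b)} Let $\theta=\delta$ and let $\lambda$ be constant. If \emph{(\ref{lincond})} fails with $\alpha/\pi$ in place of $\alpha$, then for some uniform distribution $G$ there are fluid limits with $y(t)=A\cos\omega t$, for a fixed $\omega>0$ and all small $A>0$. The system is then neither locally nor globally stable. For any prescribed mean of at least $5\pi/\sqrt{2k}$, the same is true of a mixture of uniform distributions with that mean.
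\end{thm}

Take for instance $\delta=\theta=0$ and constant demand. Stability for all $G$ then holds if $\gamma\ge\sqrt2\,\alpha\sqrt{\epsilon/\beta}$, and fails if $\gamma\le\pi^{-1}\alpha\sqrt{\epsilon/\beta}$.

\section{Proof of Theorem \ref{fluid}}\label{pf1}

Fix $T$. Given a path $y$ on $[0,T]$, define $K,D,x$ by (\ref{KD}) and (\ref{xeq}), and let $\Psi y$ be the right side of (\ref{yeq}). For two paths put $\Delta(t)=\sup_{s\le t}|y_1(s)-y_2(s)|$. The only term of $\Psi y$ in which the path is not integrated over time is $-\alpha G*y^-$. By Proposition~\ref{refl},
\begin{equation}\label{lip}
|\Psi y_1(t)-\Psi y_2(t)|\le\alpha\Delta(t)+C\int_0^t\Delta(s)\,ds .
\end{equation}
As $\alpha<1$, the map $\Psi$ is a contraction on continuous paths starting at $y(0)$, in the norm $\sup_te^{-Nt}|y(t)|$ with $N$ large. This gives existence and uniqueness. The iterates of the constant path are uniformly bounded and AC, and along them $\|(\Psi y)'\|_{L^2[0,T]}\le\alpha\|y'\|_{L^2[0,T]}+C$. They are therefore bounded in $H^1[0,T]$, and the fixed point lies in $H^1[0,T]$. So do $x,K,D$. The same argument applies to the boundary-free system.

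In the $r$-th system, let $\tau_i$ be the time of the $i$-th service start and $v_i$ its duration. We claim that
\begin{equation}\label{emp}
\sup_{t\le T}\frac1r\Big|\sum_i\big(\one\{v_i\le t-\tau_i\}-G(t-\tau_i)\big)\Big|\to0\quad\text{in probability}.
\end{equation}
The number of starts is at most the initial customer queue plus the number of arrivals, so we may restrict the sum to $i\le Cr$. The duration $v_i$ is independent of $\tau_1,\dots,\tau_i,v_1,\dots,v_{i-1}$. Split both terms of the sum according to the continuous part of $G$ and its atoms.

For the continuous part and fixed $t$, the summands are bounded martingale differences, so the normalized sum has variance $O(1/r)$. Both of its terms are monotone in $t$, and the second is equicontinuous, so the convergence is uniform. An atom of mass $p$ at $v$ contributes a partial sum of the i.i.d.\ centered variables $\one\{v_i=v\}-p$, which is $o(r)$ uniformly. Atoms outside a finite set, of total mass $p'$, contribute at most $2Cp'+o(1)$ after normalization, and $p'$ can be made arbitrarily small. This proves (\ref{emp}).

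Stop the process when $(X^r+|Y^r|)/r$ first exceeds $1+\sup_{t\le T}(x+|y|)$. Until then there are $O(r)$ events. The compensated counts of arrivals, acceptances, abandonments and rate-$\epsilon|Y|$ events are therefore $o(r)$, uniformly in probability, by Doob's inequality. The same holds for the accumulated rounding error, and for the number of returns minus $\alpha$ times the number of completions. Truncation of $X^r$ at zero is the reflection of Proposition~\ref{refl}.

Together with (\ref{emp}), this shows that up to the stopping time the scaled process satisfies (\ref{KD})--(\ref{xeq}) with additive errors that vanish uniformly in probability. By (\ref{lip}) and Gronwall's inequality, its distance from the fluid limit up to that time tends to zero. In particular, the probability of stopping before $T$ tends to zero. \qed

\section{Proof of Theorem \ref{main} and its corollaries}\label{pf2}

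Put
\[
a=b+\theta,\qquad u=y^-,\qquad j=u'+\delta u,\qquad q=\frac{(1-\alpha)\lambda-\beta x-by}{k},\qquad \ell=\beta L .
\]
Then $K'=\lambda-j$, and the fluid equations become
\begin{equation}\label{cen}
y'=-by-kq+\delta u-\theta y^++f,\qquad q'=y-\ell'/k,\qquad f=f_0-\alpha G*j,
\end{equation}
where $f_0=\alpha(d-\lambda\bar G)\in L^2$. The state satisfies $kq+by\le w$, with $w=(1-\alpha)\lambda$. For a.e.\ $t$ with $\ell'(t)>0$,
\begin{equation}\label{bd}
kq+by=w,\qquad q'=-by'/k,\qquad \ell'=by'+ky .
\end{equation}
The boundary-free system is the case $w=\infty$, $\ell\equiv0$. We treat both cases together, and allow any $f_0\in L^2$.

The first lemma concerns the periods in which agents wait. Let $\nu=\sqrt{(k-a^2/4)^+}$ and
\[
\Phi(q)=\begin{cases}akq^2,&q\ge0,\\ a\min\{\nu^2q^2,\;w^2/k\},&q<0.\end{cases}
\]

\begin{lem}\label{pos}
There is a locally Lipschitz function $U(q,y)$ on $\{y\ge0,\ kq+by\le w\}$ such that $0\le U\le C(q^2+y^2)$, $U(q,0)=\Phi(q)$, and $\frac{d}{dt}U(q,y)\le f^2$ a.e.\ on $\{t:y(t)>0\}$.
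\end{lem}

\begin{proof}
When $y>0$ we have $y'=-ay-kq+f$.

\emph{Case $a^2\ge4k$.} Let $\rho\ge a/2$ be the larger root of $\rho^2-a\rho+k=0$. Put $\zeta=y+\rho q$ and $U=ak\rho^{-2}(\zeta^+)^2$. Then $U(q,0)=\Phi(q)$ and $\zeta'=-(k/\rho)\zeta+f-\rho\ell'/k$. Hence
\[
U'\le 2ak\rho^{-2}\zeta^+\big(f-(k/\rho)\zeta^+\big)\le\frac{a}{2\rho}f^2\le f^2 .
\]

\emph{Case $a^2<4k$.} Put $\zeta=y+aq/2$ and
\[
U_0=a\big((\zeta^+)^2+\nu^2q^2\big),\qquad U=\min\{U_0,\;aw^2/k\}.
\]
Since $kq\le w$ when $y=0$, we have $U(q,0)=\Phi(q)$. Also $U'=0$ a.e.\ where $U_0\ge aw^2/k$, so we assume $U_0<aw^2/k$.

First omit the term $\ell'$. Then $\zeta'=-a\zeta/2-\nu^2q+f$ and $q'=\zeta-aq/2$. If $\zeta>0$, this gives $U_0'=2a\zeta f-a^2\zeta^2-a^2\nu^2q^2\le f^2$. If $\zeta\le0$, then $q<0$ and $U_0'=2a\nu^2qy\le0$. The reflection adds $-(\ell'/k)\,\partial_qU_0$, so only the times with $\ell'>0$ and $\partial_qU_0<0$ remain.

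At such times (\ref{bd}) gives $U_0'=Sy'$, where $S=\partial_yU_0-(b/k)\partial_qU_0>0$. By the Cauchy--Schwarz inequality,
\[
S=2a\Big[\Big(1-\frac{ab}{2k}\Big)\zeta^+-\frac{b\nu}{k}\,\nu q\Big]
\le2a\sqrt{\frac{U_0}{a}}\,\sqrt{1-\frac{b(a-b)}{k}}\le\frac{2aw}{\sqrt k}<4w .
\]
If $y'\le0$, then $U_0'\le0$. If $y'>0$, then $f=y'+w+\theta y\ge y'+w$, and so $U_0'\le4wy'\le f^2$.
\end{proof}

We now extend $U$ to the periods in which customers wait. Define
\[
V(q,y)=\begin{cases}(h/a)\,U(q,y),&y\ge0,\\ (h/a)\,\Phi(q)-2k\eta qu,&y<0.\end{cases}
\]
This function is locally Lipschitz on the state space, and
\begin{equation}\label{Vb}
-(k\eta^2/h)\,u^2\le V\le C(q^2+y^2).
\end{equation}
Consider the quadratic form
\[
Q(u,p,f)=2(hu+\eta p)\big(p+(b+\delta)u+f\big)-2k\eta u^2-(f+c_0u+c_1p)^2 .
\]

\begin{lem}\label{diss}
Under \emph{(\ref{B})}, $\frac{d}{dt}V(q,y)\le-Q(u,u',f)$ a.e.
\end{lem}

\begin{proof}
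On $\{y\ge0\}$ we have $u=u'=0$ a.e., so $-Q=f^2$. On $\{y>0\}$ the claim follows from Lemma~\ref{pos} and $h\le a$. On $\{y=0\}$ we have $y'=0$ a.e., hence $\ell'=0$ by (\ref{bd}), and so $q'=0$ and $V'=0$.

Let $y<0$, and write $F=f+c_0u+c_1u'$. By (\ref{cen}),
\begin{equation}\label{neg}
kq=u'+(b+\delta)u+f,\qquad q'=-u-\ell'/k .
\end{equation}
Wherever $\Phi$ is differentiable, $\Phi'(q)\ge2akq$. Since $q'<0$, we obtain a.e.
\begin{align*}
V'&\le-2hkq(u+\ell'/k)-2k\eta qu'+2k\eta u(u+\ell'/k)\\
&=-2(hu+\eta u')kq+2k\eta u^2+2\ell'(\eta u-hq)\\
&=-Q(u,u',f)-F^2+2\ell'(\eta u-hq).
\end{align*}
It remains to show that $2\ell'(\eta u-hq)\le F^2$ when $\ell'>0$. In that case (\ref{bd}) gives $kq=w+bu$ and $-u'=(\ell'+ku)/b$. Therefore
\[
\eta u-hq\le(\eta-hb/k)\,u,\qquad F=w+(1-c_1)\ell'/b+Ru .
\]
If $\eta\le hb/k$, we are done. Otherwise (\ref{B}) forces $R>0$, and
\[
F^2\ge4(1-c_1)R\,\ell'u/b\ge2(\eta-hb/k)\,\ell'u .\qedhere
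\]
\end{proof}

\begin{lem}\label{liminf}
$\liminf_{t\to\infty}u(t)=0$.
\end{lem}

\begin{proof}
Otherwise $u\ge c>0$ from some time on, and (\ref{neg}) gives $q(t)\le C-ct$. For large $t$, (\ref{neg}) also gives $j-\alpha G*j=kq-bu-f_0$. Put $I(t)=\int_0^tj$, and note that $I\ge-u(0)$. Since $\int_0^t|f_0|=O(\sqrt t)$, integration shows that $I-\alpha G*I\to-\infty$. So $I$ is unbounded above. But $I(t)-\alpha(G*I)(t)\ge0$ whenever $I(t)=\max_{s\le t}I(s)$, and there are arbitrarily large such $t$. This is a contradiction.
\end{proof}

\begin{lem}\label{H1}
Under \emph{(\ref{F})} and \emph{(\ref{B})}, $\ \|u\|_{H^1}^2\le C\big(q(0)^2+y(0)^2+\|f_0\|^2\big)$.
\end{lem}

\begin{proof}
Fix $T$. Let $\tilde u\in H^1(\R)$ equal $u$ on $[0,T]$, equal $u(0)e^{t}$ for $t<0$, and equal $u(T)e^{T-t}$ for $t>T$. Put $\tilde f=-\alpha G*(\tilde u'+\delta\tilde u)$ on $\R$. Its Fourier transform is $-\alpha M$ times that of $\tilde u$, and its $L^2$ norm is at most $C\|\tilde u\|_{H^1}$. Let $\pi_0>0$ be the infimum in (\ref{F}). By Plancherel's theorem and (\ref{Pi}),
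\[
\int_\R Q(\tilde u,\tilde u',\tilde f)\,dt\ge\pi_0\|\tilde u\|_{H^1}^2 .
\]
The coefficient of $f^2$ in $Q$ is $-1$, so $Q(u,p,f)\le C(u^2+p^2)$ for all $f$. The part of the integral outside $[0,T]$ is thus at most $C(u(0)^2+u(T)^2)$.

On $[0,T]$ we have $f=\tilde f+f_1$, where $f_1=f_0+\alpha G*\big((\tilde u'+\delta\tilde u)\one_{(-\infty,0)}\big)$. Hence $\|f_1\|\le\|f_0\|+Cu(0)$. It follows that
\[
\int_0^TQ(u,u',f)\,dt\ge\pi_0\|\tilde u\|_{H^1}^2-C\|f_1\|\,\|\tilde u\|_{H^1}-\|f_1\|^2-C\big(u(0)^2+u(T)^2\big).
\]
By Lemma~\ref{diss} and (\ref{Vb}), the left side is at most $C(q(0)^2+y(0)^2+u(T)^2)$. Therefore
\[
\int_0^T(u^2+u'^2)\,dt\le C\big(q(0)^2+y(0)^2+\|f_0\|^2+u(T)^2\big),
\]
with $C$ independent of $T$. Let $T\to\infty$ along a sequence with $u(T)\to0$, which exists by Lemma~\ref{liminf}.
\end{proof}

\noindent\emph{Conclusion of the proof of Theorem~\ref{main}.}
By Lemma~\ref{H1}, the functions $j$, $f$ and $\varphi=f+(\delta-\theta)u$ are in $L^2$. We have $y'=-ay-kq+\varphi$. Put $E=\sqrt{1+y^2+kq^2}$ and $\mathcal B=\{t:\ell'>0,\ q<0\}$. Outside $\mathcal B$,
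\[
2EE'=-2ay^2+2y\varphi-2q\ell'\le-ay^2+\varphi^2/a .
\]
On $\mathcal B$, (\ref{bd}) gives $y>w/b$, $|q|<by/k$ and $E'=(y-bq)E^{-1}y'$. The factor $(y-bq)E^{-1}$ lies between two positive constants, and
\[
y'=-w-\theta y+\varphi\le-w/2+\varphi^2/(2w).
\]
So $E'\le C\varphi^2-c$ on $\mathcal B$, for some $c>0$.

These bounds show that $E$ is bounded and converges, that $\mathcal B$ has finite measure, and that $y\in L^2$. Since $y'$ is a bounded function plus an $L^2$ function, $y$ is uniformly continuous, and so $y\to0$. Then $q^2$ converges, and by continuity so does $q$. Integrating the equation for $y'$ over $[t,t+1]$ shows that the limit of $q$ is $0$. Thus $\beta x\to(1-\alpha)\lambda$. Finally,
\begin{equation}\label{zeq}
z(t)=\int_t^\infty d(s)\,ds+\int_0^t\bar G(t-s)\big(\lambda-j(s)\big)\,ds\to\lambda/\mu,
\end{equation}
because the convolution of the $L^2$ functions $\bar G$ and $j$ tends to zero.

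Now assume the exponential tail conditions. There is $t_0$ after which the boundary is not visited. Restarted at $t\ge t_0$, the trajectory solves the boundary-free version of (\ref{cen}) with forcing
\[
f_t(s)=f_0(t+s)-\alpha\big(G*(j\one_{[0,t)})\big)(t+s).
\]
Put $m=q^2+y^2+j^2$. Apply Lemma~\ref{H1} and Proposition~\ref{lin}(b) to the restarted trajectory, and bound $\|f_t\|$ by Jensen's inequality. This gives
\[
\int_t^\infty m\le C\Big(m(t)+\int_t^\infty f_0^2+\int_0^t\bar G(t-s)\,m(s)\,ds\Big),\qquad t\ge t_0 .
\]
Let $\psi(t)=e^{\sigma_1(\min\{t,T\}-t_0)}$, with $T>t_0$ and $0<\sigma_1\le\sigma/2$. Multiply by $\psi'\le\sigma_1\psi$ and integrate over $t\ge t_0$. Using $\psi(t)\le e^{\sigma_1(t-s)}\psi(s)$ for $s\le t$, we get
\[
\int_{t_0}^\infty(\psi-1)\,m\le\sigma_1C\Big(\int_{t_0}^\infty\psi m+\int_0^{t_0}m+\int_0^\infty e^{\sigma t}f_0^2\,dt\Big),
\]
where $C$ does not depend on $T$ or $\sigma_1$. Choose $\sigma_1C\le1/2$ and let $T\to\infty$. Then $\int e^{\sigma_1t}m<\infty$. By (\ref{cen}), the same weighted integrability holds for $y'^2$ and $q'^2$. Hence $y$ and $q$ decay exponentially, and by (\ref{zeq}) so does $z-\lambda/\mu$. \qed

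\begin{proof}[Proof of Corollaries \ref{corfree}, \ref{cornoab} and \ref{corbv}]
Take $h=c_0=b+\min\{\delta,\theta\}$ and $c_1=\eta\in(0,1)$. The terms of (\ref{Pi}) that are linear in $M$ cancel, and
\begin{equation}\label{Pi2}
\Pi(\omega)=(2\eta-\eta^2)\omega^2+2h(b+\delta)-h^2-2k\eta-\alpha^2|M(\omega)|^2 .
\end{equation}
Here $2h(b+\delta)-h^2$ equals the left side of (\ref{free}).

For Corollary~\ref{corbv}, we have $|\omega\hat G(\omega)|\le J$, so $|M|^2\le J^2+\delta^2$. Both (\ref{F}) and (\ref{B}) then hold for small $\eta$.

For Corollary~\ref{corfree}, choose $\alpha_1\in(\alpha,1)$ such that (\ref{free}) still holds with $\alpha_1$ in place of $\alpha$. Put $\kappa=\sqrt{1-\alpha_1^2}$ and $\eta=1-\kappa$. Then $2\eta-\eta^2=\alpha_1^2$, and (\ref{F}) follows from (\ref{Pi2}) and $|M|^2\le\omega^2+\delta^2$.

To check (\ref{B}), we may assume that $\Gamma=\eta-hb/k>0$. Put $s=\delta-h$, so that $R=\kappa k/b-s$. Inequality (\ref{free}) for $\alpha_1$ reads
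\[
2k\Gamma<\kappa^2\delta^2-s^2 .
\]
Hence $|s|<\kappa\delta$, and so $h>\eta\delta$. With $\Gamma>0$ this gives $k/b>h/\eta>\delta$. Therefore $|s|<\kappa k/b$, $R>0$, and
\[
2k\Gamma<(\kappa k/b)^2-s^2=R\,(\kappa k/b+s)<2R\kappa k/b .
\]
So $\Gamma<\kappa R/b$, which implies (\ref{B}). Corollary~\ref{cornoab} is the case $\delta=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corexp}]
Put $A=\alpha(\mu-\delta)$ and $\chi=\omega^2/(\omega^2+\mu^2)$. Then $\alpha M=\alpha\delta+Ai\omega/(i\omega+\mu)$. Take $h=b$, $c_1=0$ and $\eta=b\tau$ with $0<\tau\le b/k$, so that (\ref{B}) holds. We have
\[
\Pi=2b\big[b+(1-\alpha)\delta-A\chi+\tau(\omega^2-k-A\mu\chi)\big]-|\alpha M-c_0|^2 .
\]
Each of (\ref{ns1}) and (\ref{ns2}) implies $b+\delta>\alpha\mu$.

Suppose $0\le A\le2b$. With $c_0=\alpha\mu$ we have $|\alpha M-c_0|^2=A^2(1-\chi)$, and so
\[
\Pi\ge2b\big[b+\delta-\alpha\mu+\tau(\omega^2-k-A\mu)\big].
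\]
This gives (\ref{F}) for small $\tau$.

Otherwise take $c_0=\alpha\delta$ and $\tau=b/k$. Then
\[
\Pi=2b\big[(1-\alpha)\delta+\tau\omega^2\big]-\chi\,(A^2+2bA+2b\tau A\mu).
\]
Since $0\le\chi\le\omega^2/\mu^2$, condition (\ref{F}) holds provided that
\begin{equation}\label{need}
\delta>0\quad\text{and}\quad k(A^2+2bA)<2b^2\mu(\mu-A).
\end{equation}
If $A<0$, then $\delta>\mu$. Each of (\ref{ns1}) and (\ref{ns2}) gives $k|A|<b^2\mu$, which implies (\ref{need}).

If $A>2b$, then $\delta<\mu$. Condition (\ref{ns2}) would give $(b-\alpha\mu)(b+\mu)>0$ and hence $b>A$, which is false. So (\ref{ns1}) holds. It gives $k<b^2$ and $\delta>\alpha\mu-b>0$. Then $A<\alpha(1-\alpha)\mu+\alpha b\le\mu/4+A/2$, so $A<\mu/2$. Hence $k(A^2+2bA)<2b^2A^2<2b^2\mu(\mu-A)$, which is (\ref{need}).

Finally, take $d(t)=\mu z(0)e^{-\mu t}$. Then $D'=\mu z$, and after centering, $(x,y,z+y^+)$ solves the equations of \cite{NS2}. In the boundary-free case we may take $t_0=0$ in the proof of Theorem~\ref{main}. All the bounds in the rate estimate are then constant multiples of the squared norm of the centered initial state. This is exponential stability.
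\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{pf3}

For $\omega>0$ put $H(\omega)=i\omega+b+\delta+k/(i\omega)$. Then
\begin{equation}\label{gap}
|H(\omega)|^2-\alpha^2|i\omega+\delta|^2=(b+\delta)^2-\alpha^2\delta^2-2k+(1-\alpha^2)\omega^2+k^2/\omega^2 .
\end{equation}
The last two terms have minimum sum $2k\sqrt{1-\alpha^2}$, and their sum is unbounded. So (\ref{gap}) is positive for all $\omega$ if (\ref{lincond}) holds, and it has a zero otherwise.

\medskip\noindent\emph{Part} (a). Assume (\ref{lincond}). Compare a backlogged fluid limit with a nearby one, and let $\tilde x,\tilde y,\tilde d$ be the differences. Put $\tilde q=-(\beta\tilde x+b\tilde y)/k$ and $\tilde\jmath=\tilde y'+\delta\tilde y$. As long as both trajectories have $y<0$ and $x>0$,
\[
\tilde q'=\tilde y,\qquad \tilde q''+(b+\delta)\tilde q'+k\tilde q=\varphi,\qquad \varphi=\alpha\tilde d+\alpha G*\tilde\jmath .
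\]
Thus $\tilde\jmath$ is a causal filter of $\varphi$ with frequency response $(i\omega+\delta)/H(\omega)$, plus an exponentially decaying term that is linear in $(\tilde q(0),\tilde y(0))$. The modulus of this response tends to $0$ as $\omega\to0$ and to $1$ as $\omega\to\infty$. By (\ref{gap}), $\alpha\sup_\omega|(i\omega+\delta)/H|<1$.

Proposition~\ref{lin}(a) now bounds the $L^2$ norms of $\tilde\jmath$ and $\varphi$ on this time interval by $C(|\tilde x(0)|+|\tilde y(0)|+\|\tilde d\|)$, whatever its length. By Proposition~\ref{lin}(b), the same bound holds for $\sup(|\tilde x|+|\tilde y|)$. For close initial data the interval is therefore $[0,\infty)$, and $\tilde x,\tilde y\to0$.

If (\ref{lincond}) fails, take a zero $\omega$ of (\ref{gap}), and choose $\tau>0$ with $H(\omega)=\alpha(i\omega+\delta)e^{-i\omega\tau}$. Let all service times equal $\tau$, and let $\lambda(t)=\lambda_0+\lambda_1t$. With $u_*=(1-\alpha)\lambda_1/k$ and $0\le A<u_*$, set
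\begin{align*}
y(t)&=-u_*+A\cos\omega t,\\
\beta x(t)&=(1-\alpha)\big(\lambda(t)-\delta u_*\big)+\alpha\lambda_1\tau-A\Big(b\cos\omega t+\frac k\omega\sin\omega t\Big).
\end{align*}
Define $K'=\lambda+y'+\delta y$ by these formulas for $t\ge-\tau$, and put $d(t)=K'(t-\tau)\one\{t<\tau\}$. Then $D'(t)=K'(t-\tau)$. Substitution verifies (\ref{yeq}) and (\ref{xeq}) with $L\equiv0$. For small $\lambda_1$, both $x$ and $K'$ are bounded below by a positive constant, so these are fluid limits. The one with $A=0$ is backlogged, and those with small $A>0$ show that it is not attracting.

\medskip\noindent\emph{Part} (b). Applying (\ref{gap}) with $\alpha/\pi$, we find $\omega>0$ such that $|H(\omega)|=(\alpha/\pi)|i\omega+\delta|$. Let $G$ be uniform on $[\tau,\tau+\pi/\omega]$. Then $|\hat G(\omega)|=2/\pi$, and $\hat G(n\omega)=0$ for all even $n\ne0$. Choose $\tau\in(0,2\pi/\omega]$ so that $H(\omega)=\frac\alpha2M(\omega)$.

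Let $y=A\cos\omega t$ on the whole line, and let $u=y^-$ and $j=u'+\delta u$. Since $u=(|y|-y)/2$, the function $u$ is $A/\pi-\frac A2\cos\omega t$ plus nonzero even harmonics. Convolution with $G$ removes these harmonics, so
\[
f:=-\alpha G*j=-\frac{\alpha\delta A}{\pi}+A\re\big(H(\omega)e^{i\omega t}\big).
\]
With $q=-\alpha\delta A/(\pi k)+(A/\omega)\sin\omega t$ we get $q'=y$ and $y'+(b+\delta)y+kq=f$. Since $\theta=\delta$, this is (\ref{cen}) with $\ell\equiv0$ and
\[
d(t)=\int_{(t,\infty)}\big(\lambda-j(t-s)\big)\,dG(s).
\]
For small $A$, the function $d$ is nonnegative, bounded and compactly supported, and $x>0$. So we have a periodic fluid limit, which also solves the boundary-free system.

Mixing translates of $G$ by multiples of $2\pi/\omega$ leaves every $\hat G(n\omega)$ unchanged, and produces any mean of at least $5\pi/(2\omega)$. The equation defining $\omega$ gives $|\omega-k/\omega|\le\omega$, so $\omega\ge\sqrt{k/2}$. This proves the last assertion. \qed

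\section{Numerical examples}\label{examples}

\begin{exmp}\label{ex1}
Example~2 of \cite{NS2} has $\alpha=0.9$, $\beta=0.05$, $\mu=0.5$, $\epsilon=1$ and $\delta=\theta=0.01$. The better of (\ref{ns1}) and (\ref{ns2}) requires $\gamma>8.8$, although the simulation reported there converges for $\gamma=5$. Condition (\ref{free}) holds for $\gamma\ge4.56$. The gain $\gamma=5$ therefore gives global stability, and continues to do so if the exponential service time is replaced by any other with finite mean.
\end{exmp}

\begin{exmp}\label{ex2}
Let $\alpha=1/2$, $\beta=\mu=1$, $\delta=\theta=0$, $\gamma=2$ and $\epsilon=160$. Condition (\ref{ns2}) holds, so the system with exponential service is globally stable. However, $b^2=4<k\alpha^2/\pi^2$ and $5\pi/\sqrt{2k}<1$. By Theorem~\ref{sharp}(b), some service distribution with the same mean sustains periodic oscillations. Lowering $\epsilon$ to $14$ restores stability for every distribution, by Corollary~\ref{cornoab}.
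\end{exmp}

\section{Discussion and further work}\label{disc}

Inequality (\ref{free}) lets the operator tune the stylized scheme with no information about service times. By Theorem~\ref{sharp}(b), when $\alpha>0$ and $\theta=\delta$, any rule with this property must let $\gamma$ grow at least like $\sqrt\epsilon$.

Theorem~\ref{main} is a sufficient condition, and we do not claim that it is necessary for a fixed $G$. At exactly constant demand with $\theta=\delta$, we have only located the distribution-free threshold between those given by (\ref{lincond}) for $\alpha/\pi$ and for $\alpha$. For $\theta<\delta$, we do not know how much of the term $((\delta-\theta)^+)^2$ in (\ref{free}) is needed. General patience and response times, and the behavior of stationary distributions under general service, are not treated here.

\end{document}
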